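# A phase transition in the separation of assay noise from seroreactivity in antibody response data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent variable model of Giorgi and Wallin, an antibody measurement is conditionally Gaussian, with a mean and a variance that both interpolate linearly between two boundary states. We ask how well one measurement per individual determines the noise variance when the latent distribution is left unspecified. Assuming bounded boundary parameters and a latent variance bounded away from zero, we bound the minimax risk from both sides in terms of the sample size $n$ and the slope of the variance against the mean. Over slopes of absolute value at least $(\log n)^{-a}$, the risk is $n^{-1/2+o(1)}$ for $0<a\le 1/2$, is $n^{-(1-a)+o(1)}$ for $1/2<a<1$, and has order $\log\log n/\log n$ for $a\ge1$. A single minimum distance estimator attains these rates without knowing the slope. We also show that the form of the interpolation matters. In the weighted-average variant of the model, with positive boundary variances, root-$n$ estimation of the noise level is impossible near every latent distribution of full support.

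## 1 Introduction

Antibody measurements vary between individuals because immune states differ and because assays are noisy. When a survey records one measurement per individual, a model is needed to tell these sources apart. Giorgi and Wallin (2025) replace the customary two-component Gaussian mixture by a latent seroreactivity $T\in[0,1]$, with

$$Y\mid T=t\ \sim\ \mathcal N\big((1-t)\mu_0+t\mu_1,\ (1-t)\sigma_0^2+t\sigma_1^2\big),\qquad \mu_0<\mu_1. \tag{1}$$

They attribute the four boundary parameters mainly to the assay. The biology is carried by the law of $T$, which they model with Beta distributions and their mixtures.

In this paper, we ask how much of this separation survives without a parametric model for $T$. The answer depends on the slope

$$\kappa=\frac{\sigma_1^2-\sigma_0^2}{\mu_1-\mu_0},$$

so the question becomes: *how unequal must the boundary variances be for the data themselves to separate noise from seroreactivity?*

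Two extreme cases have been studied in separate literatures. If $\kappa$ is known to be zero, (1) is a Gaussian convolution model with unknown noise level, and rates are logarithmic (Matias, 2002; Butucea and Matias, 2005). For bounded means, Kotekal (2024) obtained the sharp rate $\log\log n/\log n$ in root mean squared error. Nguyen et al. (2026) showed that an isolated atom in the latent distribution improves the rate to $\exp(-c\log n/\log\log n)$, which is still slower than every power of $n$.

If $\kappa\ne0$, then (1) is a normal variance-mean mixture (Barndorff-Nielsen et al., 1982). Korsholm (2000) constructed an asymptotically normal and efficient estimator of the Euclidean parameters of such a mixture, at a fixed parameter value and with unknown mixing law. Belomestny and Panov (2018) gave a simple root-$n$ estimator of the drift, which is $1/\kappa$ here, when the location is known. These results do not describe the risk as $\kappa$ approaches zero, where the location and the drift both diverge.

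We determine the transition between the two cases. It contains a continuum of polynomial rates which, to our knowledge, has not been observed before.

Section 2 sets out the model and shows how the noise is identified. Section 3 gives the estimator, the minimax theorem and a comparison with an alternative formulation. Section 4 discusses implications and limitations. The theorems are proved in the Appendix.

## 2 The latent variable model with an unspecified latent distribution

Let $X=(1-T)\mu_0+T\mu_1$ be the noise-free antibody level, let $G$ be its law, and put $v=\sigma_0^2-\kappa\mu_0$. Then (1) reads

$$Y\mid X\sim\mathcal N(X,\ v+\kappa X).$$

We write $\vartheta=(v,\kappa,G)$ and denote the law of $Y$ by $P_\vartheta$. Our target is the variance line $x\mapsto v+\kappa x$, which passes through $(\mu_0,\sigma_0^2)$ and $(\mu_1,\sigma_1^2)$. The two points themselves cannot be estimated uniformly. Moving mass $n^{-2}$ can change the support of $G$ while leaving the sample unchanged with probability tending to one.

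**Assumption 1.** Fix $V>0$ and $\tau>0$ with $\tau^2\le1/12$. The parameter space $\Theta$ consists of all $\vartheta$ satisfying the following conditions.

- **A1. Bounded range.** $G$ is supported in $[-1,1]$.
- **A2. Bounded noise.** $0\le v+\kappa x\le V$ on the support of $G$.
- **A3. Latent heterogeneity.** $\operatorname{Var}(X)\ge\tau^2$.

Any known bounded range reduces to A1 by an affine change of units. Some form of A3 is needed, since a point mass carries no information on $\kappa$. The law $G$ may be discrete, continuous or mixed, and a boundary variance may vanish.

### 2.1 Identification by exponential tilting

Put $L(u)=\int e^{ux}\,dG(x)$. The moment generating function of $Y$ is

$$M(s)=e^{vs^2/2}L(u),\qquad u=u(s)=s+\kappa s^2/2.$$

For real arguments let $K=\log M$ and $\Lambda=\log L$. The derivatives of $\Lambda$ are cumulants of a law on $[-1,1]$, so

$$|\Lambda'|\le1,\qquad |\Lambda'''|\le2\Lambda'',\qquad \Lambda''(u)\ge\tau^2e^{-2|u|}, \tag{2}$$

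where the third inequality follows by integrating the second. Differentiation gives

$$\begin{aligned}
K'(s)&=vs+(1+\kappa s)\Lambda'(u),\\
K''(s)&=v+\kappa\Lambda'(u)+(1+\kappa s)^2\Lambda''(u),\\
K'''(s)&=3\kappa(1+\kappa s)\Lambda''(u)+(1+\kappa s)^3\Lambda'''(u).
\end{aligned}\tag{3}$$

Suppose that $\kappa\ne0$, and put $s_0=-1/\kappa$ and $u_0=-1/(2\kappa)$. At $s=s_0+z$ we have $1+\kappa s=\kappa z$ and $u=u_0+\kappa z^2/2$. Since $\Lambda'$ is increasing,

$$K''(s_0-z)=K''(s_0+z)\ge K''(s_0)+\kappa^2z^2\Lambda''(u),\qquad K'(s_0)=vs_0. \tag{4}$$

Thus exactly one exponential tilt of the antibody distribution has the smallest variance. Its tilting parameter is $-1/\kappa$, and its mean is the *pivot* $y^*=-v/\kappa$, where the variance line reaches zero. This identifies $(v,\kappa)$. The tilted law is symmetric about $y^*$, which is the symmetry used by Belomestny and Panov (2018).

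## 3 Inference

### 3.1 A minimum distance estimator

Let $Y_1,\dots,Y_n$ be independent draws from $P_\vartheta$, with empirical law $\mathbb P_n$. Writing $a_j(P)$ for the $j$-th moment of $P$, define

$$d(P,Q)^2=\sum_{j\ge1}\frac{\{a_j(P)-a_j(Q)\}^2}{j!\,(4V)^j}.$$

Let $\hat\vartheta=(\hat v,\hat\kappa,\hat G)$ minimise $d(\mathbb P_n,P_\vartheta)$ over $\Theta$, to within $n^{-1/2}$. Searching a countable dense subset gives a measurable choice. For fixed $(v,\kappa)$, the problem is convex in $G$.

Bounding each variance by a second moment gives $\mathbb E\,d(\mathbb P_n,P_\vartheta)^2\le n^{-1}\mathbb E e^{Y^2/(4V)}$. By A1, A2 and the triangle inequality,

$$\mathbb E\,d(P_{\hat\vartheta},P_\vartheta)^2\le C/n. \tag{5}$$

This is the only probabilistic input to our upper bounds. It also holds for independent $X_i$ with different laws $G_i$, provided that $G=n^{-1}\sum_iG_i$ satisfies Assumption 1. The upper bounds therefore allow the latent distribution to depend on age in an arbitrary way.

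### 3.2 The minimax risk

For $h\ge0$, define

$$R_n(h)=\inf_{\bar v,\bar\kappa}\ \sup_{\vartheta\in\Theta:\,|\kappa|\ge h}\ \mathbb E_\vartheta\big(|\bar v-v|+|\bar\kappa-\kappa|\big),$$

where the infimum is over all estimators. The loss is the largest error of the fitted variance line on $[-1,1]$. Let $m$ be the largest integer with $m^m\le n$, so that $m\sim\log n/\log\log n$.

**Theorem 3.1.** *Under Assumption 1 there are positive constants $c_0,c,C,n_0$, depending only on $V$ and $\tau$, such that for $n\ge n_0$:*

*(i) if $0\le h\le c_0/m$, then*
$$\frac cm\le R_n(h)\le\frac Cm;$$

*(ii) if $c_0/m\le h\le m^{-1/2}$, then*
$$\Big(\frac c{hm}\Big)^m\le R_n(h)\le\Big(\frac C{hm}\Big)^m;$$

*(iii) if $m^{-1/2}\le h\le V/2$, then*
$$\frac{c\,e^{c/h^2}}{\sqrt n}\le R_n(h)\le\frac{e^{C/h^2}}{\sqrt n}.$$

*The estimator $\hat\vartheta$, which does not depend on $h$, attains all three upper bounds. The same upper and lower bounds hold for estimating the average noise variance $\mathbb E\operatorname{Var}(Y\mid T)$.*

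Since $m\log m\sim\log n$ and $C^m=n^{o(1)}$, the theorem determines the exponent of the rate exactly.

**Corollary 3.1.** *Under Assumption 1, for fixed $a>0$ and $h=(\log n)^{-a}$,*

$$R_n(h)=n^{-\min(1/2,\,1-a)+o(1)}\quad\text{if }a<1,\qquad R_n(h)\asymp\frac{\log\log n}{\log n}\quad\text{if }a\ge1.$$

The range $1/2<a<1$ is the least expected. The pivot lies $\sqrt{v+\kappa X}/|\kappa|$ conditional standard deviations from $X$. If the noise variance is bounded below and $|\kappa|=(\log n)^{-a}$ with $a>1/2$, then with probability tending to one every observation falls on the same side of the pivot. The identifying symmetry is never seen in the sample, yet the variance line can be estimated at a polynomial rate.

The theorem can also be read in terms of sample size. For small $h$, parts (i) and (ii) show that the smallest $n$ with $R_n(h)\le h/2$ satisfies $\log n\asymp h^{-1}\log(1/h)$. Extrapolating the root-$n$ formula in (iii) would suggest the much larger requirement $\log n\asymp h^{-2}$.

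The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The lower bounds use pairs with the same slope, so they hold even if $\kappa=h$ is known.

### 3.3 Comparison with an alternative latent model formulation

Giorgi and Wallin (2025, Section 2.1) also consider a weighted average of two independent Gaussian outcomes. This has the same conditional mean as (1), but

$$\operatorname{Var}(Y\mid T=t)=(1-t)^2\sigma_0^2+t^2\sigma_1^2. \tag{6}$$

They set this model aside on biological grounds. Dharmawan and Chin (2026) show that it is identifiable for Beta-distributed $T$ and distinct boundary states, although often hard to distinguish from a two-component mixture. Nguyen and Nguyen (2026) prove identifiability of mixing laws on a given U-shaped curve in the location-scale plane. Our next result concerns estimation of the curve itself.

**Theorem 3.2.** *Fix $\mu_0<\mu_1$, $\sigma_0,\sigma_1>0$, $r\in(0,1)$ and a law $G_T$ with support $[0,1]$. Consider the models (6) with these means, with both boundary variances multiplied by $1+\epsilon$ for some $|\epsilon|\le r$, and with a latent law whose density relative to $G_T$ lies in $[1-r,1+r]$. Over this class,*

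$$\sqrt n\,\inf_{\bar\epsilon}\,\sup\,\mathbb E|\bar\epsilon-\epsilon|\longrightarrow\infty.$$

The proof is in Appendix C. In model (1) with $\sigma_0\ne\sigma_1$, the same factor $1+\epsilon$ multiplies $\kappa$, so Theorem 3.1 estimates it at the root-$n$ rate.

## 4 Discussion

Linear interpolation of the variance was introduced for its biological plausibility, but it also has a statistical consequence. Under Assumption 1, any slope of size $(\log n)^{-a}$ with $0<a<1$ allows noise to be separated from seroreactivity at a polynomial rate. This needs no replicates, no Beta assumption and no model for age.

The favourable case appears relevant in practice. For the malaria antigen AMA1, Giorgi and Wallin (2025) report $(\mu_0,\mu_1,\sigma_0,\sigma_1)=(-3.194,\,0.747,\,0.745,\,0.091)$. In the original units this gives $\kappa\approx-0.139$ and $y^*\approx0.807$. The fitted pivot is therefore less than one $\sigma_1$ above $\mu_1$.

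Our results have three limitations. The constants are not optimised, so the theorem does not supply numerical sample sizes. Within the critical window $h\asymp1/m$, the bounds differ by a factor $e^{O(m)}$, and the exact location of the threshold remains open. Finally, the separation relies on the conditional law being exactly Gaussian with linear variance, and we have not studied misspecification.

## Appendix A. Proof of the upper bounds in Theorem 3.1

In Appendices A and B, constants depend only on $V$ and $\tau$, and $c,C$ may change from line to line. By A3, the support of $G$ has diameter at least $2\tau$. Hence $|\kappa|\le V/(2\tau)$, and $v$ is bounded.

Fix $\vartheta,\tilde\vartheta\in\Theta$, and mark the quantities belonging to $\tilde\vartheta$ by a tilde. Put

$$\epsilon=\tilde v-v,\quad \rho=\tilde\kappa-\kappa,\quad \Delta=|\epsilon|+|\rho|,\quad g=\max(|\kappa|,|\tilde\kappa|),\quad \delta=d(P_\vartheta,P_{\tilde\vartheta}).$$

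Both $\Delta$ and $g$ are bounded, so a factor $e^{C/g}$ absorbs constants and powers of $1/g$. Define the entire functions

$$F(s)=e^{-vs^2/2}M(s)=L(u(s)),\qquad H(s)=e^{-vs^2/2}\tilde M(s)=\int e^{xs+(\epsilon+\tilde\kappa x)s^2/2}\,d\tilde G(x),$$

and $D(s)=H(s)-F(s)=\sum_{j\ge1}d_js^j$. The Cauchy–Schwarz inequality gives $|M(s)-\tilde M(s)|\le\delta e^{2V|s|^2}$. With Cauchy's estimate at radius $\sqrt j$, we obtain

$$|D(s)|\le\delta e^{C|s|^2},\qquad |d_j|\le\delta(C/j)^{j/2}. \tag{7}$$

We bound $\Delta$ in terms of $\delta$ in three lemmas. The first uses high-order moments to detect excess Gaussian noise, in the spirit of Kotekal (2024).

**Lemma A.1.** *If $k\ge1$ is an integer and $\delta\le k^{-k/2}$, then $\Delta\le C(g+1/k)$.*

*Proof.* We have $|\rho|\le2g$. By symmetry between the two parameters, it suffices to treat $\epsilon>2g$ and $k\ge2$. Let $j\in\{k-1,k\}$ be even.

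The function $H$ is then the moment generating function of a mixture of normals with variances at least $\epsilon/2$. Its $j$-th Taylor coefficient is therefore at least
$$(\epsilon/4)^{j/2}/(j/2)!\ge\{\epsilon/(2j)\}^{j/2}.$$
Since $|F(s)|\le e^{|s|+g|s|^2/2}$, Cauchy's estimate at radius $\{j/(g+1/j)\}^{1/2}$ bounds the $j$-th coefficient of $F$ by $\{C(g+1/j)/j\}^{j/2}$. By (7), the two coefficients differ by at most $(C/j^2)^{j/2}$. Taking roots gives $\epsilon\le C(g+1/j)$. ∎

For the next two lemmas, let $g>0$. By exchanging the parameters and replacing $Y$ by $-Y$ if necessary, we may assume that $\kappa=g$. Put

$$\gamma=\tfrac12\tau^2(1-e^{-2\tau/V}),\qquad r=\frac{16}{\gamma g},\qquad \omega=\sup_{|s|\le2r}|D(s)|.$$

**Lemma A.2.** *We have $\Delta\le e^{C/g}\omega$. In particular, $\Delta\le e^{C/g^2}\delta$.*

*Proof.* The second claim follows from the first and (7). For the first, we may assume that $\omega\le e^{-C'/g}$ with $C'$ as large as we wish, because $\Delta$ is bounded.

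On the disc $|s|\le2r$ we have $|u(s)|\le C/g$. On $[-r,r]$, therefore, $F\ge e^{-C/g}$ and $\Lambda''(u(s))\ge\lambda:=e^{-C/g}$. By Cauchy's estimate, the first three derivatives of $F$ and $D$ are bounded on this interval by $e^{C/g}$ and $C\omega$, respectively. Hence $J=\tilde K-K=\log(1+D/F)$ satisfies

$$|J'|,\ |J''|,\ |J'''|\le\eta:=e^{C/g}\omega\qquad\text{on }[-r,r],$$

with $C$ independent of $C'$. Choose $C'$ so that $\eta\le\min(\gamma g/8,\ g\lambda)$.

We first show that the two slopes have comparable size. Consider the linear functional

$$\Gamma(K)=\frac{K'(s_0+r)-K'(s_0)}r-K''(s_0).$$

Since $u_0+gr^2/2\ge0$ and $1/g\ge2\tau/V$, equations (2) and (3) give

$$\Gamma(K)=g\{\Lambda'(u_0+gr^2/2)-\Lambda'(u_0)\}\ge g\{\Lambda'(0)-\Lambda'(u_0)\}\ge\gamma g.$$

Applied to $\tilde K$, and using $|1+\tilde\kappa s_0|\le2$, they give
$$\Gamma(\tilde K)\le2|\tilde\kappa|+4/r=2|\tilde\kappa|+\gamma g/4.$$
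Also $|\Gamma(J)|\le2\eta\le\gamma g/4$. It follows that $|\tilde\kappa|\ge\gamma g/4$.

Now put $\tilde s_0=-1/\tilde\kappa$ and $z=\tilde s_0-s_0$. Both $s_0+z$ and $s_0+2z$ lie in $[-r,r]$. By (4), $\tilde K''(s_0+2z)=\tilde K''(s_0)$, and so

$$4g^2z^2\lambda\le K''(s_0+2z)-K''(s_0)\le2\eta.$$

Thus $gz^2\le1$, and (2) and (3) yield
$$|K'''(\tilde s_0)|\ge g^2|z|(3-2gz^2)\lambda\ge g^2|z|\lambda.$$
As $\tilde K'''(\tilde s_0)=0$, we conclude that $|z|\le\eta/(g^2\lambda)$.

Finally, $|\rho|=|\kappa\tilde\kappa z|\le g^2|z|$. Moreover, $J'(\tilde s_0)=\epsilon\tilde s_0-gz\Lambda'(u(\tilde s_0))$ and $|\tilde s_0|\ge1/g$, so $|\epsilon|\le g(\eta+g|z|)$. ∎

**Lemma A.3.** *If $k\ge1$ is an integer, $\delta\le k^{-k/2}$ and $0<g\le k^{-1/2}$, then $\Delta\le\{C/(gk)\}^k$.*

*Proof.* We may assume that $gk\ge C_0$ for a large constant $C_0$, since otherwise the claim follows from the boundedness of $\Delta$. Then $k\ge C_0^2$ and $1/g\le k/C_0$. The constants $C$ below do not depend on $C_0$.

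*Step 1: a preliminary bound.* Lemma A.1 gives $\Delta\le Cg$, so $|D(s)|\le2e^{|s|+Cg|s|^2}$. For $j>k$, Cauchy's estimate at radius $(j/g)^{1/2}\le j$ gives $|d_j|\le(Cg/j)^{j/2}$. Using (7) for $j\le k$,

$$\omega\le k^{-k/2}\sum_{j=1}^k\Big(\frac C{g^2j}\Big)^{j/2}+\sum_{j>k}\Big(\frac C{gk}\Big)^{j/2}\le\Big(\frac C{gk}\Big)^{k/2}.$$

Here we used that the terms of the first sum increase in $j$ when $C\ge e$, because $g^2k\le1$. Lemma A.2 now gives

$$\Delta^2\le\{C/(gk)\}^k. \tag{8}$$

In particular, $\Delta\le k^{-2}\le g^2$ for large $C_0$. The bound on $\Delta$ has only half the required exponent, but it permits linearisation.

*Step 2: linearisation.* For complex $|\zeta|<1$, put $s_\zeta=(\sqrt{1-\zeta}-1)/g$. Then

$$u(s_\zeta)=-\frac\zeta{2g},\qquad |s_\zeta|\le\frac{|\zeta|}g,\qquad \frac{s_\zeta^2}2=\frac{1-\zeta/2-\sqrt{1-\zeta}}{g^2}.$$

Let $q(x)=\epsilon+\rho x$ and $Q(\zeta)=\int q(x)e^{-\zeta x/(2g)}\,d\tilde G(x)$. Expanding $H(s)=\int e^{u(s)x}e^{q(x)s^2/2}\,d\tilde G(x)$ to first order in $q$ gives

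$$g^{-2}\big(1-\zeta/2-\sqrt{1-\zeta}\big)Q(\zeta)=D(s_\zeta)+(L-\tilde L)\big(-\zeta/(2g)\big)+N(\zeta),$$

where $N$ is holomorphic and $|N|\le g^{-4}e^{1/g}\Delta^2$ on the unit disc.

For $j\in\{k-1,k\}$, the $j$-th Taylor coefficient of each term on the right is at most $\{C/(gk)\}^k$ in absolute value:

- For $D(s_\zeta)$, use (7) and Cauchy's estimate at radius $g\sqrt k/2$.
- For $L-\tilde L$, the coefficient is at most $2(2g)^{-j}/j!$ by A1.
- For $N$, use (8) and $1/g\le k$.

The coefficients $A_j$ of $(1-\zeta/2-\sqrt{1-\zeta})Q(\zeta)$ therefore satisfy

$$|A_{k-1}|+|A_k|\le\{C/(gk)\}^k. \tag{9}$$

*Step 3: recovering $\epsilon$ and $\rho$ from the branch cut.* As in singularity analysis (Flajolet and Odlyzko, 1990), deform Cauchy's integral for $A_j$ to the boundary of the disc $|\zeta|\le2$ slit along $[1,2]$. The function $Q$ is entire, and $|Q|\le e^{1/g}\Delta$ on this disc. Hence

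$$|A_j-I_j|\le4\cdot2^{-j}e^{1/g}\Delta,\qquad I_j:=\frac1\pi\int_1^2\sqrt{t-1}\;Q(t)\,t^{-j-1}\,dt. \tag{10}$$

Let $(S,U)$ have the probability law

$$\frac1{\pi Z}\sqrt{t-1}\;t^{-k-1}e^{-tx/(2g)}\,dt\,d\tilde G(x)\qquad\text{on }[1,2]\times[-1,1],$$

where $Z$ is the normalising constant. Then $I_k=Z\,\mathbb Eq(U)$ and $I_{k-1}=Z\,\mathbb E[Sq(U)]$, so

$$\rho\operatorname{Cov}(S,U)=\frac{I_{k-1}-I_k\,\mathbb ES}Z,\qquad \epsilon=\frac{I_k}Z-\rho\,\mathbb EU. \tag{11}$$

The weight $\sqrt{t-1}\,t^{-k-1}$ is at most $1$ on $[1,2]$ and at least $c/k$ on $[1+1/k,1+2/k]$. The exponential factor lies between $e^{-1/g}$ and $e^{1/g}$. Consequently,
$$ck^{-2}e^{-1/g}\le Z\le e^{1/g},\qquad \operatorname{Var}(S)\ge ck^{-4}e^{-2/g}.$$

By (2), the function $\mathbb E[U\mid S=t]=\tilde\Lambda'(-t/(2g))$ has derivative at most $-ce^{-2/g}$. Thus $|\operatorname{Cov}(S,U)|\ge ck^{-4}e^{-4/g}$. Combining this with (9)–(11),

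$$\Delta\le Ck^6e^{5/g}\Big[\{C/(gk)\}^k+2^{-k}e^{1/g}\Delta\Big].$$

For large $C_0$, the coefficient of $\Delta$ on the right is at most $1/2$. Since $k^6e^{5/g}\le C^k$, the lemma follows. ∎

**Completion of the proof.** Take $\tilde\vartheta=\hat\vartheta$. Then $g\ge h$, and $\mathbb E\delta^2\le C/n$ by (5). Part (iii) follows at once from Lemma A.2.

For the other parts, we first note that there is a constant $C_1\ge2$ such that

$$\Delta\le\{C_1/(h'k)\}^k\qquad\text{whenever }\delta\le k^{-k/2}\text{ and }0<h'\le\min(g,k^{-1/2}). \tag{12}$$

If $g\le k^{-1/2}$, this follows from Lemma A.3. Otherwise Lemma A.2 gives $\Delta\le e^{Ck}k^{-k/2}$, which suffices because $h'k\le\sqrt k$.

For (i), let $k=\lfloor m/2\rfloor$ and suppose that $\delta\le k^{-k/2}$. If $g\le2C_1/k$, Lemma A.1 gives $\Delta\le C/k$. Otherwise, for large $n$, we apply (12) with $h'=2C_1/k$ and get $\Delta\le2^{-k}$. The event $\delta>k^{-k/2}$ has probability at most $Ck^k/n\le Cn^{-1/2}$. Hence $\mathbb E\Delta\le C/m$.

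For (ii), we claim that

$$\Delta\le\{C/(hm)\}^m(1+m^{m/2}\delta). \tag{13}$$

For $\delta\le m^{-m/2}$ this follows from (12), and for $\delta>1$ it follows from the boundedness of $\Delta$. In the remaining case, let $k<m$ be the largest integer with $\delta\le k^{-k/2}$. Then $k^{-k/2}\le\sqrt{em}\,\delta$, and (12) gives

$$\Delta\le k^{-k/2}\Big(\frac{C_1^2}{h^2k}\Big)^{k/2}\le\sqrt{em}\,\delta\Big(\frac{C_1^2}{h^2m}\Big)^{m/2},$$

because $\{C_1^2/(h^2k)\}^{k/2}$ increases on $k\le h^{-2}$. This proves (13). Part (ii) follows from $m^{m/2}\mathbb E\delta\le C$.

Finally, $\mathbb E\operatorname{Var}(Y\mid T)=v+\kappa a_1(P_\vartheta)$. Its plug-in estimator has error at most $\Delta+C\delta$, and the extra term $O(n^{-1/2})$ is absorbed by each upper bound. ∎

## Appendix B. Proof of the lower bounds in Theorem 3.1

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). Suppose that two laws have squared Hellinger distance at most $1/n$, as they do if their $\chi^2$ divergence is at most $1/n$. If a functional differs by $\epsilon$ between them, then every estimator based on $n$ observations has mean absolute error at least $\epsilon/16$ under one of them.

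Moment matching combined with Hermite expansions is standard (Cai and Low, 2011; Wu and Yang, 2020; Kotekal, 2024). Here the matching is carried out through the nonlinear map $s\mapsto u(s)$.

Let $v=V/2$, and let $G_0$ be uniform on $[-1/2,1/2]$. We compare

$$\vartheta_0=(v+\epsilon,h,G_0)\qquad\text{and}\qquad\vartheta_1=(v,h,G_1),$$

where $G_1$ is a law on $[-1,1]$ to be constructed. Write $f_i$, $M_i$ and $L_i$ for the corresponding densities of $Y$ and transforms, and now put

$$D(s)=e^{-vs^2/2}\{M_1(s)-M_0(s)\}=L_1(u)-e^{\epsilon s^2/2}L_0(u),\qquad u=s+hs^2/2.$$

For $|u|<1/(2h)$, the local inverse of $u(s)$ is $s(u)=2u/(1+\sqrt{1+2hu})$, and $|s(u)|\le2|u|$. We shall arrange that, for some $k\ge2$,

$$L_1(u)=e^{\epsilon s(u)^2/2}L_0(u)+O(u^{k+1})\qquad\text{as }u\to0. \tag{14}$$

Then $D$ has a zero of order greater than $k$ at the origin, and $G_1$ has mean zero and variance $1/12+\epsilon$. If $h,\epsilon\le v/8$, both parameters belong to $\Theta$. Their intercepts differ by $\epsilon$, and so do their average noise variances.

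**Lemma B.1.** *Let $k\ge1$, and let $b_0,\dots,b_k$ be real numbers with $|b_j|\le b$. There is a function $p$, supported on $[-1/4,1/4]$, with $\int x^jp(x)\,dx=b_j$ for $0\le j\le k$ and $\sup|p|\le C^kb$.*

*Proof.* Let $\pi_0,\dots,\pi_k$ be the orthonormal Legendre polynomials of $[-1/4,1/4]$. The absolute values of the coefficients of each sum to at most $C^k$. Define the linear functional $\ell$ by $\ell(x^j)=b_j$, and take $p=\sum_i\ell(\pi_i)\pi_i$ on this interval. ∎

**Lemma B.2.** *If $0\le h,\epsilon\le v/8$, then, with $dA$ denoting area measure,*

$$\chi^2:=\int\frac{(f_1-f_0)^2}{f_0}\le C\int_{\mathbb C}|D(s)|^2e^{-3v|s|^2/4}\,dA(s).$$

*Proof.* Put $w=v-h$, and let $\phi$ be the $\mathcal N(0,w)$ density. All component variances lie in $[w,3w/2]$, so $f_i/\phi\in L^2(\phi)$. For each $y$, at least half of the mass of $G_0$ satisfies $xy\ge0$, and hence $(y-x)^2\le y^2+1$. This gives $f_0\ge c\phi$.

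Write $e^{-ws^2/2}\{M_1(s)-M_0(s)\}=e^{hs^2/2}D(s)=\sum_je_js^j$. Parseval's identity for the Hermite polynomials gives

$$\int\frac{(f_1-f_0)^2}\phi=\sum_j\frac{j!\,e_j^2}{w^j}=\frac w\pi\int_{\mathbb C}|e^{hs^2/2}D(s)|^2e^{-w|s|^2}\,dA(s).$$

The claim follows because $w-h\ge3v/4$. ∎

We shall also use the elementary bound $\int_{\mathbb C}|s|^{2j}e^{-v|s|^2/2}\,dA(s)\le(Cj)^j$ for $j\ge1$.

**Lemma B.3.** *There are constants $C_2,C_3$ with the following property. Let $0<h\le\min(v/16,1/2)$, let $k$ be an integer with $1/h\le k\le1/h^2$, and let $0<\epsilon\le(C_2hk)^{-k}$. Then some $G_1$ satisfies (14) and*

$$\chi^2\le\epsilon^2(C_3kh^2)^k.$$

*Proof.* Take $C_2\ge4$, so that $\epsilon\le k^{-2}\le h^2$. On $|u|<1/(2h)$, the function

$$\{e^{\epsilon s(u)^2/2}-1\}L_0(u)=\sum_{j\ge2}\psi_ju^j$$

is bounded by $\epsilon h^{-2}e^{1/(2h)}\le\epsilon C^k$. Thus $|\psi_j|\le\epsilon C^k(2h)^j$, and $j!|\psi_j|\le\epsilon(Chk)^k$ for $j\le k$.

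Apply Lemma B.1 with $b_0=b_1=0$ and $b_j=j!\psi_j$ for $2\le j\le k$. This gives $\sup|p|\le\epsilon(Chk)^k$, which is at most $1$ for large $C_2$. Then $1+p$ is a probability density on $[-1/2,1/2]$, and its law $G_1$ satisfies (14).

For every complex $u$,

$$|L_1(u)-L_0(u)|\le\sum_{j\le k}|\psi_j||u|^j+\sup|p|\,\frac{|u|^k}{k!}e^{|u|}\le\epsilon C^k(1+h|u|)^ke^{|u|}.$$

We also have $1+h|u(s)|\le(1+h|s|)^2$, $|s|\le k(1+h|s|)$ and $|e^{\epsilon s^2/2}-1|\le\epsilon|s|^2e^{\epsilon|s|^2/2}$. Therefore, for every complex $s$,

$$|D(s)|\le\epsilon C^k(1+h|s|)^{2k}e^{|s|+h|s|^2}.$$

Applying the maximum principle to $D(s)/s^k$ on $|s|\le1/h$, and using the last bound outside this disc, we obtain

$$|D(s)|\le\epsilon C^k\{(h|s|)^k+(h|s|)^{2k}\}e^{2h|s|^2}.$$

Since $4h\le v/4$, Lemma B.2 gives $\chi^2\le\epsilon^2C^k\{(kh^2)^k+(kh^2)^{2k}\}$. The claim follows from $kh^2\le1$. ∎

We now prove the three lower bounds. Note that $n<(m+1)^{m+1}\le(4m)^m$ and that $R_n(h)$ is non-increasing in $h$.

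**Part (i).** Let $k=2m$ and $\lambda=Bk$, where $B\ge1$ is a large constant. Put $h=1/(4\lambda)$ and $\epsilon=1/(8\lambda)$. Let $S$ be inverse Gaussian with mean $\epsilon/h$ and variance $\epsilon$. Its Laplace transform is

$$\mathbb Ee^{-uS}=\exp\{\epsilon(1-\sqrt{1+2hu})/h^2\}=e^{-\epsilon s(u)/h},\qquad u>-1/(2h).$$

Since $u-s(u)=hs(u)^2/2$, the centred variable $W=\epsilon/h-S$ satisfies $\mathbb Ee^{uW}=e^{\epsilon s(u)^2/2}$.

Let $X^*=X_0+W$, where $X_0\sim G_0$ is independent of $W$. Then $X^*$ has exactly the moments required by (14), but it is not confined to $[-1,1]$. For $0\le j\le k$,

$$\mathbb E\big[|X^*|^j;\,|X^*|>1\big]\le\mathbb Ee^{\lambda(|X^*|-1)}\le2e^{-\lambda/2+2\epsilon\lambda^2}=2e^{-\lambda/4}.$$

Apply Lemma B.1 with $b_j=\mathbb E[(X^*)^j;\,|X^*|>1]$. For large $B$, this gives $\sup|p|\le1/2$. On $[-1/4,1/4]$, the density of $X^*$ is at least $\Pr(|W|\le1/4)\ge1-16\epsilon\ge1/2$. Restricting this density to $[-1,1]$ and adding $p$ therefore defines a probability law $G_1$ that satisfies (14).

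Here $|D(s)|\le2e^{|s|+|s|^2/k}$. The maximum principle for $D(s)/s^k$ on $|s|\le k$, together with this bound outside the disc, gives

$$|D(s)|\le2e^{2k}(|s|/k)^ke^{2|s|^2/k}.$$

For large $n$, Lemma B.2 yields $\chi^2\le(C/k)^k\le(4m)^{-m}\le1/n$. Hence $R_n(h)\ge\epsilon/16$. By monotonicity, this proves (i) with $c_0=1/(8B)$.

**Part (ii).** For $1/m\le h\le m^{-1/2}$ and large $n$, apply Lemma B.3 with $k=m$ and $\epsilon=(C_4hm)^{-m}$, where $C_4=\max(C_2,2\sqrt{C_3})$. Then $\chi^2\le(4m)^{-m}\le1/n$, so $R_n(h)\ge\epsilon/16$. For $c_0/m\le h\le1/m$, monotonicity gives
$$R_n(h)\ge R_n(1/m)\ge c^m\ge\{cc_0/(hm)\}^m.$$

**Part (iii).** Put $c_1=\min\{1,\ e^{-2}/C_3,\ (eC_2)^{-2}\}$, $k=\lfloor c_1/h^2\rfloor$ and $\epsilon=e^kn^{-1/2}$. If $h$ is below a sufficiently small constant $h_1$, then $1/h\le k\le1/h^2\le m$. Moreover,
$$(eC_2hk)^k\le k^{k/2}\le\sqrt n,$$
so $\epsilon\le(C_2hk)^{-k}$. Lemma B.3 gives $\chi^2\le\epsilon^2e^{-2k}=1/n$, and hence $R_n(h)\ge e^kn^{-1/2}/16$.

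For $h_1\le h\le V/2$, a lower bound of order $n^{-1/2}$ suffices. Take $G_1=G_0$ and $\epsilon=cn^{-1/2}$. All conditional variances then lie in $[V/4,V]$, and even the joint laws of $(X,Y)$ have $\chi^2$ divergence at most $C\epsilon^2\le1/n$. ∎

## Appendix C. Proof of Theorem 3.2

Let $\mu(t)$ and $w(t)$ be the conditional mean and variance at $\epsilon=0$. Let $P$ be the law of $Y$ when $T\sim G_T$. We first prove completeness of the conditional family and then apply the standard zero-information argument.

Suppose that $\psi\in L^2(P)$ and $\mathbb E[\psi(Y)\mid T]=0$. The quadratic $w$ has its minimum inside $(0,1)$, so we can choose $w_1$ with $\min w<w_1<\min(\sigma_0^2,\sigma_1^2)$. Since $G_T$ has full support, $\mathbb E[|\psi(Y)|\mid T=t]$ is finite for some $t$ with $w(t)>w_1$. With $Z$ standard normal, the function

$$U(x,w)=\mathbb E\,\psi(x+\sqrt w\,Z)$$

is therefore a smooth solution of $\partial_wU=\frac12\partial_x^2U$ on $\mathbb R\times(0,w_1]$, and it is analytic in $x$.

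By continuity and full support, $U$ vanishes on the arc $\{(\mu(t),w(t)):w(t)\le w_1\}$. This arc is the parabolic boundary of the compact region $\{(\mu(t),w):w(t)\le w\le w_1\}$. The maximum principle for the heat equation gives $U=0$ on that region. Hence $U(\cdot,w_1)$ vanishes on an interval, and so everywhere. Completeness of the normal location family gives $\psi=0$ almost everywhere.

It follows that the functions $\mathbb E[\xi(T)\mid Y]$, with $\xi$ bounded and $\mathbb E\xi(T)=0$, are dense in the mean-zero subspace of $L^2(P)$. Indeed, a mean-zero $\psi$ orthogonal to all of them satisfies $\mathbb E[\psi(Y)\mid T]=0$.

For such a $\xi$, consider the path with conditional variance $(1+\epsilon)w(t)$ and latent law $(1+\epsilon\xi)\,dG_T$. It lies in the stated class for small $|\epsilon|$. The law of $(T,Y)$ is differentiable in quadratic mean at $\epsilon=0$, with score

$$S_\xi=\frac12\Big\{\frac{(Y-\mu(T))^2}{w(T)}-1\Big\}+\xi(T).$$

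Differentiability in quadratic mean passes to the law of $Y$, with score $\mathbb E[S_\xi\mid Y]$ (van der Vaart, 1998, Lemma 25.34). Given $\gamma>0$, the density property lets us choose $\xi$ so that this score has $L^2(P)$ norm at most $\gamma$. The marginal densities then satisfy

$$\int\big(\sqrt{f_\epsilon}-\sqrt{f_0}\big)^2\le\epsilon^2\{\gamma^2/4+o(1)\}.$$

With $\epsilon=1/(\gamma\sqrt n)$, the two-point bound shows that the minimax risk is at least $1/(16\gamma\sqrt n)$ for all large $n$. Since $\gamma$ is arbitrary, the theorem follows. ∎
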